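# Logarithm-Free Fast Generalization Bounds for Deep Abstention Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalra, Shah and Manwani (UAI 2021) bound the generalization gap of deep abstention networks under the double sigmoid loss by a term of order $m^{-1/2}$, where $m$ is the sample size. Their rejection threshold does not depend on the input. We prove that, for every class of classifiers and instance specific rejection functions, the usual Rademacher bound $\varepsilon_m$ controls the *square root* of the risk: $|\sqrt R-\sqrt{\hat R}|\le C\varepsilon_m$. This removes all logarithms from the optimistic rate of Srebro, Sridharan and Tewari for this loss. A scale-sensitive form of the result improves on their rate polynomially for larger classes. For networks of complexity $\kappa$ and rejection cost $d$, excess risk $\alpha\le d$ is reached with $O(d\kappa^2/\alpha^2)$ samples instead of $O(\kappa^2/\alpha^2)$. We also give lower bounds that match at every fixed depth.

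## 1 Introduction

When mistakes are expensive, a classifier should be allowed to abstain. The cost of abstaining is then small compared with the cost of a mistake, and so is the risk of any sensible classifier. A useful generalization bound has to shrink along with that risk.

Let $\mathcal X\subseteq\mathbb R^D$. An abstaining classifier is a pair $f:\mathcal X\to\mathbb R$, $\rho:\mathcal X\to\mathbb R_+$. It rejects $x$ if $|f(x)|\le\rho(x)$ and otherwise predicts the sign of $f(x)$. For a rejection cost $d\in(0,1/2)$, its loss is
$$L_d=\mathbb I[yf(x)<-\rho(x)]+d\,\mathbb I[|f(x)|\le\rho(x)].$$
With $\eta(x)=\Pr(y=1\mid x)$, the optimal rule rejects when $d\le\eta(x)\le1-d$ (Chow, 1970).

The RISAN networks of Kalra et al. (2021) are trained with a smooth surrogate of $L_d$, the double sigmoid loss. Write $R$ and $\hat R$ for the true and empirical surrogate risks. Theorem 3 of that paper considers ReLU networks of depth $n$ and width $H$ whose $(p,q)$ group norms have product at most $\beta$, with a constant $\rho\le\bar\rho$. It states that, with probability $1-\delta$,
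$$R\le\hat R+O\!\left(\frac{2^n\Lambda\max_i\|x_i\|_{p'}+\bar\rho+\sqrt{\ln(e/\delta)}}{\sqrt m}\right),\qquad \Lambda=\beta H^{(n-1)[1/p'-1/q]_+},\tag{1}$$
where $1/p+1/p'=1$. Rejecting every input has surrogate risk about $2d$. So (1) certifies nothing better than this until $m\gtrsim d^{-2}$, while the RISAN experiments use $d$ as small as $10^{-4}$.

**Norm Based Bounds:** The bound (1) follows Neyshabur et al. (2015). Golowich et al. (2018) reduced the factor $2^n$ to $\sqrt n$ for Frobenius and per-unit $\ell_1$ norms. Later estimates include those of Sellke (2023), Nakhleh and Nowak (2026) and Shamir (2026). These works bound the Rademacher complexity $\mathfrak R_m$. Used in the standard way, they give an additive error that does not decrease with $\hat R$.

**Optimistic Rates:** The closest earlier result is Theorem 1 of Srebro et al. (2010), which applies to each sigmoid in the loss. Apart from confidence terms, it bounds the gap by a multiple of
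$$\sqrt{\hat R}\;\mathfrak R_m\ln^{3/2}m+\mathfrak R_m^2\ln^3m.\tag{2}$$
To our knowledge this is the best published bound of its kind that covers this loss and arbitrary classes. The vector-valued version of Reeve and Kabán (2020) also carries logarithms. For the margin loss, a logarithm is unavoidable even for halfspaces (Grønlund et al., 2020; Larsen and Schalburg, 2025). Hanneke and Kontorovich (2026) avoid it for the hard-margin SVM, which is a single algorithm and not a whole class.

**Proposed Approach:** We use the fact that the *logarithm* of the double sigmoid loss is Lipschitz. We normalize each vector of losses to a probability distribution, and show that these distributions have a net whose size does not depend on $m$. Each element of the net accounts for all but one sixteenth of the losses it represents. The remainder is a class of the same kind, so a recursion takes the place of the entropy integral behind (2).

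The net is built by redrawing a parameter from its posterior, a device familiar from Haussler's (1995) packing lemma. Its size is bounded through mutual information, as in Haussler and Opper (1997) and Yang and Barron (1999). Grünwald and Mehta (2019) give a different link between log-loss and Rademacher complexity. The localization step follows Bartlett et al. (2005).

**Key Contributions:**

1. We prove (2) without logarithms, for every class and for instance specific rejection (Theorem 2). More precisely, the *relative* error at risk level $r$ is bounded by the classical *additive* error for $rm$ samples.
2. We obtain a fast-rate version of (1) for all $p$ and $q$ (Theorem 3).
3. We show that empirical risk minimization saves a factor $d$ in sample size (Corollary 4).
4. We prove lower bounds that match at fixed depth and fixed $p>1$, including one for all learning algorithms (Theorem 5).

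**Paper Organization:** Section 2 collects properties of the loss. Section 3 states the upper bounds and Section 4 the lower bounds. Section 5 concludes, and the proofs are in the Appendix.

## 2 Double Sigmoid Loss for Abstention

Fix $\gamma>0$ and let $\sigma(z)=(1+e^{\gamma z})^{-1}$. The double sigmoid loss (Shah and Manwani, 2020) is
$$L_{ds}(z,\rho)=2d\,\sigma(z-\rho)+2(1-d)\,\sigma(z+\rho)\in(0,2),$$
evaluated at $z=yf(x)$ and $\rho=\rho(x)$. Its expectation is $R=R(f,\rho)$, and its average over $m$ i.i.d. examples is $\hat R=\hat R(f,\rho)$. We write $R_d$ for the risk under $L_d$, and $R_d^*$ for the minimum of $R_d$.

**Lipschitz Logarithm.** Since $|(\ln\sigma)'|\le\gamma$, shifting the argument by $h$ changes $\sigma$ by a factor of at most $e^{\gamma|h|}$. Hence
$$|\ln L_{ds}(z,\rho)-\ln L_{ds}(z',\rho')|\le\gamma\,(|z-z'|+|\rho-\rho'|).\tag{3}$$

**Excess Risk Bound.** Kalra et al. relate the two excess risks through a transform that depends on a fixed $\rho$. We need a version in which $\rho$ varies with $x$. It is an elementary adaptation of the computation for the sigmoid loss in Bartlett et al. (2006).

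**Theorem 1.** *The infimum of $R$ over all measurable pairs is $2R_d^*$, and every pair satisfies*
$$R_d(f,\rho)-R_d^*\le R(f,\rho)-2R_d^*.$$

The proof is in Appendix A.1.

## 3 Generalization Error Bounds

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\xi_1,\xi_2,\dots$ are independent uniform signs. Classes are taken to be countable. Network classes are covered by continuity in their parameters.

### 3.1 Arbitrary Classes with Input Dependent Rejection

For a class $\mathcal G$ of real functions, let
$$\mathfrak R_k(\mathcal G)=\sup_{z_1,\dots,z_k}\mathbb E\sup_{g\in\mathcal G}\frac1k\sum_{i=1}^k\xi_ig(z_i),$$
where points may repeat. Let $\mathcal H$ be a class of pairs $(f,\rho)$, and let $\mathcal F$ and $\mathcal P$ be the classes of first and second components. Put
$$\mathfrak r_k=\gamma\big(\mathfrak R_k(\mathcal F)+\mathfrak R_k(\mathcal P)\big),\qquad t=\ln(e/\delta),\qquad\varepsilon_k=\mathfrak r_k+\sqrt{t/k}.$$
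The classical bound is $|R-\hat R|\le C\varepsilon_m$. Our main result is the following.

**Theorem 2.** *For any distribution and any $\delta\in(0,1)$, with probability at least $1-\delta$ all $(f,\rho)\in\mathcal H$ satisfy the following.*

*(a) For every integer $s\ge1$ with $\varepsilon_s\le c$,*
$$|R-\hat R|\le C\varepsilon_s\Big(\hat R+\frac sm\Big).$$

*(b) We have*
$$|R-\hat R|\le C\big(\varepsilon_m\sqrt{\hat R}+\varepsilon_m^2\big)\qquad\text{and}\qquad\big|\sqrt R-\sqrt{\hat R}\big|\le C\varepsilon_m.$$

*(c) Suppose that $\mathfrak r_k\le\kappa/\sqrt k$ for all $k$, where $\kappa\ge1$. Then for every $\lambda\in[1,\kappa]$,*
$$R\le e^{C\lambda}\hat R+\frac Cm\Big(\frac{\kappa^2}{\lambda}+t\Big).$$

The proof is in Appendix A.2.

Part (b) is (2) with no logarithms. Part (a) is stronger, because $s$ can be chosen near $m\hat R$ after seeing the data. Part (c) goes below $\kappa^2/m$ when the training loss is very small. For example, if $\hat R\le m^{-2}$ and $\kappa\ge\ln m$, it gives $R\le C\kappa^2/(m\ln m)+Ct/m$.

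The proof uses the form of the loss only through (3). It applies to any class of $(0,1]$-valued losses, with $\mathfrak r_k$ replaced by the Rademacher complexity of their logarithms.

### 3.2 Generalization Error Bounds of RISAN

Let $1\le p<\infty$ and $q\ge1$. Let $\|W\|_{p,q}$ be the $\ell_q$ norm of the $\ell_p$ norms of the rows of $W$. Let $\mathcal F$ consist of the scalar networks
$$x\mapsto W_n[W_{n-1}\cdots[W_1x]_+\cdots]_+$$
of width $H$ with $\prod_j\|W_j\|_{p,q}\le\beta$. We take
$$\mathcal H_{\rm net}=\{(f,\;b+[h]_+):f,h\in\mathcal F,\ 0\le b\le\bar\rho\}.$$
This class contains constant thresholds as well as rejection heads that share layers with $f$.

Let $\tau=\max(2,p)$. Set $c_1=\sqrt{2\ln(2D)}$, $c_p=\sqrt{p'-1}$ for $1<p\le2$, and $c_p=1$ for $p>2$. With $\Lambda$ as in (1), define
$$\kappa(B)=1+\gamma\bar\rho+\gamma\Lambda B\,(c_p+\sqrt n).$$

**Theorem 3.** *For any distribution on $\mathbb R^D\times\{\pm1\}$, with probability at least $1-\delta$ all $(f,\rho)\in\mathcal H_{\rm net}$ satisfy*
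$$|R-\hat R|\le C\left(\frac{\kappa\,\hat R^{1-1/\tau}}{m^{1/\tau}}+\frac{(C\kappa)^\tau}{m}+\sqrt{\frac{\hat R\,t}{m}}+\frac tm\right),\qquad\kappa=\kappa\big(\max_i\|x_i\|_{p'}\big).$$
*If $\|x\|_{p'}\le B$ on $\mathcal X$, then also $\mathfrak r_k\le3\kappa(B)k^{-1/\tau}$ for all $k$.*

The proof is in Appendix A.3.

For $p\le2$, the bound is of order $\sqrt{\hat R(\kappa^2+t)/m}+(\kappa^2+t)/m$. For $p>2$ and small $\hat R$, it is of order $\kappa^p/m$, whereas (2) gives $\kappa^2m^{-2/p}\ln^3m$.

The factor $\sqrt n$ comes from the argument of Golowich et al. (2018) and is not our contribution. Any other estimate of $\mathfrak r_k$ can be inserted into Theorem 2.

### 3.3 Example: Small Rejection Costs

**Corollary 4.** *Let $(\hat f,\hat\rho)$ minimize $\hat R$ over $\mathcal H$, and let $R^*=\inf_{\mathcal H}R$. With probability at least $1-\delta$,*
$$R(\hat f,\hat\rho)-R^*\le C\big(\varepsilon_m\sqrt{R^*}+\varepsilon_m^2\big).$$
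*Suppose that $\mathcal H=\mathcal H_{\rm net}$, $p\le2$, $\|x\|_{p'}\le B$ and $\gamma\bar\rho\ge\ln(1/d)$. Then for every distribution the right side is at most*
$$C\left(\sqrt{\frac{d(\kappa^2+t)}m}+\frac{\kappa^2+t}m\right),\qquad\kappa=\kappa(B).$$

*Proof.* Applying Theorem 2(b) twice gives $\sqrt{R(\hat f,\hat\rho)}\le\sqrt{R^*}+2C\varepsilon_m$, and we square this. For networks, the pair $(0,\bar\rho)$ has loss at most $2d+2e^{-\gamma\bar\rho}\le4d$, so $R^*\le4d$. ∎

Thus $O(d(\kappa^2+t)/\alpha^2)$ samples give excess risk $\alpha\le d$. By Theorem 1, adding the approximation error $R^*-2R_d^*$ turns the corollary into a bound on $R_d(\hat f,\hat\rho)-R_d^*$.

## 4 Lower Bounds

Let $\mathcal X$ be the $\ell_{p'}$ ball of radius $B$, and put $K=\gamma\Lambda B$. Since $L_{ds}\ge e^{-\gamma(|f|+\rho)}$, risks of order $1/m$ can occur only when the scaled outputs are at least of order $\ln m$. We therefore assume $m\ge2$ and $K\ge42\ln m$.

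**Theorem 5.** *If the input dimension $D$ is large enough, the following hold for $\mathcal H_{\rm net}$.*

*(a) For every $r\in[K^\tau/m,\,1/2]$ there is a distribution such that*
$$\mathbb E\sup_{(f,\rho):\,R\le3r}(R-\hat R)\ge c\,\frac{K\,r^{1-1/\tau}}{m^{1/\tau}}.$$

*(b) Let $p\le2$ and $1\le\lambda\le\ln(m/K^2)$. There is a distribution such that, with probability at least $1/2$, some pair has*
$$R\ge\frac{cK^2}{\lambda m}\qquad\text{and}\qquad\hat R\le e^{-\lambda}R.$$

*(c) Let $p\le2$, $K^2/m\le d\le1/4$ and $\gamma\bar\rho\ge K/6$. For every learning algorithm, even one whose output lies outside $\mathcal H_{\rm net}$, there is a distribution such that*
$$\mathbb E\,R(\hat f,\hat\rho)-R^*\ge cK\sqrt{d/m}.$$

The proof is in Appendix A.4.

When $\gamma\bar\rho\le K$, and $n$ and $p>1$ are fixed, $\kappa(B)$ is of order $K$. The three parts then match Theorem 3, Theorem 2(c) and Corollary 4 up to constants. At $r=K^\tau/m$, part (a) shows that the term $\kappa^\tau/m$ is needed. At $r=1/2$, it shows that the rate $m^{-1/2}$ in (1) cannot hold for $p>2$ in high dimension.

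## 5 Conclusion and Future Work

Under the double sigmoid loss, every worst-case Rademacher bound yields a fast-rate bound with no logarithmic loss. For abstention networks of fixed depth, this determines the dependence on the norm, the sample size, the risk level and the rejection cost, in the ranges covered by Theorem 5.

Our upper and lower bounds for networks differ by the factor $c_p+\sqrt n$ in $\kappa$, which enters only through the estimate of $\mathfrak r_k$. We have not optimized the constants. The argument needs a bounded loss, so it does not cover the cross entropy term used by RISAN's auxiliary head.

## References

- P. Bartlett, O. Bousquet, S. Mendelson. Local Rademacher complexities. *Ann. Statist.*, 2005.
- P. Bartlett, M. Jordan, J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
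- C. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory*, 1970.
- N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
- A. Grønlund, L. Kamma, K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. *ICML*, 2020.
- P. Grünwald, N. Mehta. A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity. *ALT*, 2019.
- S. Hanneke, A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- D. Haussler, M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.*, 1997.
- B. Kalra, K. Shah, N. Manwani. RISAN: Robust instance specific deep abstention network. *UAI*, 2021.
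- K. G. Larsen, N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- R. Meir, T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.
- J. Nakhleh, R. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.
- B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.
- H. Reeve, A. Kabán. Optimistic bounds for multi-output learning. *ICML*, 2020.
- M. Sellke. On size-independent sample complexity of ReLU networks. arXiv:2306.01992, 2023.
- K. Shah, N. Manwani. Online active learning of reject option classifiers. *AAAI*, 2020.
- O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
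- N. Srebro, K. Sridharan, A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.
- Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

## A Appendix

We write $P\ell$ and $P_m\ell$ for the true and empirical means of $\ell$. Besides textbook inequalities, we use the following results.

**(T1) Contraction.** If each $\psi_i$ is $\alpha_i$-Lipschitz, then
$$\mathbb E\sup_u\sum_i\xi_i\psi_i(u_i)\le\mathbb E\sup_u\sum_i\xi_i\alpha_iu_i$$
(Meir and Zhang, 2003). For $\psi_i=[\cdot]_+$ and $\alpha_i=1$, this remains true when a convex increasing function is applied to both suprema (Ledoux and Talagrand, 1991, (4.20)).

**(T2) Vector contraction.** If each $\psi_i:\mathbb R^2\to\mathbb R$ is $L$-Lipschitz in the Euclidean norm, then, for independent signs $\xi_i'$,
$$\mathbb E\sup_{(u,v)}\sum_i\xi_i\psi_i(u_i,v_i)\le\sqrt2L\,\mathbb E\sup_{(u,v)}\sum_i(\xi_iu_i+\xi_i'v_i)$$
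(Maurer, 2016).

**(T3) Convex concentration.** If $Z$ is a convex $L$-Lipschitz function of $\xi$, then $\Pr(Z>\mathbb EZ+x)\le e^{-x^2/(8L^2)}$ (Boucheron et al., 2013, Theorem 6.10).

**(T4) Bousquet's inequality.** Let $Z=\sup_\ell m|P_m\ell-P\ell|$ over a class of $[0,1]$-valued functions with variances at most $s/m$. With probability at least $1-e^{-x}$, we have $Z\le2\mathbb EZ+\sqrt{2sx}+4x/3$ (Boucheron et al., 2013, Theorem 12.5).

### A.1 Proof of Theorem 1

Fix $x$, and define on $[0,1]^2$
$$Q(a_+,a_-)=d+a_+(1-d-\eta)+a_-(\eta-d).$$
Let $I=(\mathbb I[f>\rho],\,\mathbb I[f<-\rho])$ and $\pi=(\sigma(\rho-f),\,\sigma(f+\rho))$. Using $\sigma(-z)=1-\sigma(z)$, we get
$$\mathbb E[L_d\mid x]=Q(I),\qquad\mathbb E[L_{ds}\mid x]=2Q(\pi).\tag{4}$$

The function $Q$ is minimized at $a^*=(\mathbb I[\eta>1-d],\,\mathbb I[\eta<d])$, which is the optimal rule. Moreover,
$$Q(a)-Q(a^*)=|1-d-\eta|\,|a_+-a_+^*|+|\eta-d|\,|a_--a_-^*|.$$
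Each $I_\pm$ is $\pi_\pm$ rounded to a nearest integer, so $|I_\pm-a_\pm^*|\le2|\pi_\pm-a_\pm^*|$. Taking expectations gives the stated inequality, and also $R\ge2R_d^*$.

For $\rho=M$ and $f=2M(a_+^*-a_-^*)$, we have $\pi\to a^*$ as $M\to\infty$. So the infimum of $R$ is $2R_d^*$. ∎

### A.2 Proof of Theorem 2

The proof uses Lemmas 6, 7 and 8, which follow it. We say that a class $\mathcal G$ has *profile* $(V,a)$, where $V\ge1$ and $a\ge0$, if
$$k\,\mathfrak R_k(\mathcal G)\le\sqrt{Vk}+ak\qquad\text{for all }k\ge1.$$
Vectors are regarded as functions of their coordinate index.

Let $\mathcal L$ be the class of losses $\ell=L_{ds}/2$ of pairs in $\mathcal H$. By (3) and (T2),
$$\mathfrak R_k(\ln\mathcal L)\le2\mathfrak r_k.\tag{5}$$
Inequality (5) passes to subclasses, so by monotone convergence we may assume that $\mathcal L$ is finite. Lemma 6 applies to $\mathfrak r_k$, and therefore
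$$\varepsilon_k\le2\varepsilon_s\max\big(1,\sqrt{s/k}\big)\qquad\text{for all }k,s\ge1.\tag{6}$$
Note also that $s\varepsilon_s^2\ge t\ge1$.

**One risk level.** Fix $s$ with $\varepsilon_s\le2c$, and let
$$Z_s=\max\{m|P_m\ell-P\ell|:\ \ell\in\mathcal L,\ mP\ell\le s\}.$$
By (5) and (6), $\ln\mathcal L$ has profile $(16s\varepsilon_s^2,\,4\varepsilon_s)$. Given the sample $z_1,\dots,z_m$, every $\ell$ in this maximum has $\sum_i\ell(z_i)\le M:=s+Z_s$.

Put $X_\ell=\sum_i\xi_i\ell(z_i)$. Lemma 8 and $M\ge s$ give $\mathbb E_\xi\max_\ell X_\ell\le C\varepsilon_sM$. For any one $\ell_0$ in the maximum,
$$\max_\ell|X_\ell|\le\max_\ell X_\ell+\max_\ell(-X_\ell)+|X_{\ell_0}|,\qquad\mathbb E_\xi|X_{\ell_0}|\le\sqrt M\le\varepsilon_sM.$$
Symmetrization now yields $\mathbb EZ_s\le C\varepsilon_s(s+\mathbb EZ_s)$. For small $c$, this implies $\mathbb EZ_s\le2Cs\varepsilon_s$. By (T4), for any $x\le8s\varepsilon_s^2$,
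$$Z_s\le Cs\varepsilon_s\qquad\text{with probability at least }1-e^{-x}.\tag{7}$$
The constant in (7) is unchanged if $c$ is decreased.

**Part (a).** Let $s_0$ be the least integer with $\varepsilon_{s_0}\le c$. If there is none, (a) is empty. By (6), every $s\ge s_0$ has $\varepsilon_s\le2c$.

Let $s(\ell)$ be the least of $s_0,2s_0,4s_0,\dots$ that is at least $mP\ell$. Any two members of $\ln\mathcal L$ differ pointwise by at most $2\mathfrak R_1(\ln\mathcal L)\le4\mathfrak r_1$. Hence $s(\ell)$ takes at most $N=2+6\mathfrak r_1$ values, and these do not depend on the sample.

Take $x=t+\ln N$. For every $s$, Lemma 6 gives $\mathfrak r_1\le2\sqrt s\,\varepsilon_s\le2s\varepsilon_s^2$. So
$$x\le t+1+3\mathfrak r_1\le8s\varepsilon_s^2.$$
By a union bound, (7) holds at all the levels $s(\ell)$ with probability at least $1-e^{-t}$.

On this event, let $\varepsilon_s\le c$ and put $k=s(\ell)$, so that $k\le s+2mP\ell$. By (6),
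$$m|P_m\ell-P\ell|\le Ck\varepsilon_k\le2C\varepsilon_s(s+k)\le4C\varepsilon_s(s+mP\ell).$$
Choose $c$ so that $4Cc\le1/2$. Then $P\ell\le2P_m\ell+s/m$, and substituting this on the right proves (a).

**Part (b).** If $\varepsilon_m>c/2$, the first inequality follows from $|R-\hat R|\le2$. Otherwise take
$$s=\lceil m\hat R+4m\varepsilon_m^2/c^2\rceil\le3m.$$
By (6), $\varepsilon_s\le c$. Then (a) and (6) give
$$|R-\hat R|\le C\varepsilon_s\,s/m\le C\varepsilon_m\sqrt{s/m}.$$
Since $1/m\le\varepsilon_m^2$, we have $s/m\le\hat R+C\varepsilon_m^2$. This proves the first inequality.

For the second, divide the first by $\sqrt R+\sqrt{\hat R}$ if $\hat R\ge\varepsilon_m^2$. If $\hat R<\varepsilon_m^2$, then both risks are at most $C\varepsilon_m^2$.

**Part (c).** Now $\ln\mathcal L$ has profile $(4\kappa^2,0)$. For $k\ge1$, put
$$\theta_k=\tfrac1{32}e^{-64\kappa/\sqrt k},\qquad M_k=C_0(\kappa\sqrt k+t),$$
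where $C_0$ is a large absolute constant. Let $E_k$ be the event that some $\ell$ has $mP\ell\ge M_k$ and $P_m\ell<\theta_kP\ell$.

Draw a second, independent sample. By Chebyshev's inequality, the mean of such an $\ell$ on it is at least $P\ell/2$ with probability at least $1/2$. So $\Pr(E_k)\le2\Pr(E_k')$, where $E_k'$ is the following event: some $\ell$ has total at least $M_k/2$ on the $2m$ points, and less than a fraction $2\theta_k$ of this total lies on the first sample.

Condition on the $2m$ points, arranged in $m$ pairs. The set $T$ of first-sample positions then picks one member of each pair uniformly and independently. Normalize each loss vector with total at least $M_k/2$ to a probability vector, whose entries are then at most $2/M_k$. Lemma 7 gives a net of these vectors with radius $16\kappa/\sqrt k$ and at most $e^{2+32\kappa\sqrt k}$ elements. The net does not depend on $T$.

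For an element $\nu$ of the net, Hoeffding's inequality gives $\Pr(\nu(T)\le1/4)\le e^{-M_k/16}$. Suppose that every element has $\nu(T)>1/4$. For any normalized loss vector $\mu$ and its representative $\nu$, data processing gives
$$\frac{16\kappa}{\sqrt k}\ge\mathrm{KL}(\nu\|\mu)\ge\nu(T)\ln\frac1{\mu(T)}-\ln2\ge\frac14\ln\frac1{\mu(T)}-\ln2.$$
Thus $\mu(T)\ge2\theta_k$, and $E_k'$ does not occur. For large $C_0$, we conclude that
$$\Pr(E_k)\le2e^{2+32\kappa\sqrt k-M_k/16}\le\tfrac12e^{-t-\sqrt k}.$$

These probabilities sum over $k$ to at most $e^{-t}$. Outside all the events $E_k$, we have $P\ell\le P_m\ell/\theta_k+M_k/m$ for all $\ell$ and $k$. Taking $k=\lceil\kappa^2/\lambda^2\rceil\le2\kappa^2/\lambda^2$ proves (c).

The total failure probability is at most $2e^{-t}<\delta$. ∎

**Lemma 6.** *For every class and all $k,s\ge1$, we have $\mathfrak R_k\le2\mathfrak R_s\max(1,\sqrt{s/k})$.*

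*Proof.* The sequence $A_k=k\mathfrak R_k$ is nondecreasing and subadditive. For $k\ge s$, this gives $A_k\le\lceil k/s\rceil A_s\le2(k/s)A_s$.

For $k<s$, repeat each of $k$ points $j=\lfloor s/k\rfloor\ge s/(2k)$ times. Each point then carries a symmetric coefficient whose mean absolute value is at least $\sqrt{j/2}$, by Khintchine's inequality. Conditioning on the signs of these coefficients and applying Jensen's inequality gives
$$A_s\ge A_{jk}\ge\sqrt{j/2}\,A_k\ge\tfrac12\sqrt{s/k}\,A_k.\qquad∎$$

For a vector $u$, let $\mu_u$ be the probability vector proportional to $(e^{u_i})_i$. Let
$$J(u,v)=\mathrm{KL}(\mu_u\|\mu_v)+\mathrm{KL}(\mu_v\|\mu_u)=\langle\mu_u-\mu_v,\,u-v\rangle.$$

**Lemma 7.** *Let $U$ be a finite set of vectors with profile $(V,a)$, and let $k\ge1$. There is $\mathcal N\subseteq U$ with*
$$\ln|\mathcal N|\le2+16(\sqrt{Vk}+ak)$$
*such that every $u\in U$ has some $v\in\mathcal N$ with $J(u,v)\le8(\sqrt{V/k}+a)$.*

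*Proof.* Put $b_j=\sqrt{V/j}+a$. Let $\mathcal N$ be a maximal subset of $U$ whose distinct elements have $J>8b_k$. Maximality gives the covering property, so it remains to bound the size.

Draw $u$ uniformly from $\mathcal N$, and then draw indices $X_1,X_2,\dots$ i.i.d. from $\mu_u$. Let $\hat\mu_j$ be the empirical distribution of $X^j=(X_1,\dots,X_j)$. Draw $v_j$ from the posterior of $u$ given $X^j$, conditionally independently of $u$. Then $(u,v_j,X^j)$ and $(v_j,u,X^j)$ have the same law. For $j\ge1$, it follows that
$$\mathbb E\langle\mu_u,\ln\mu_u\rangle=\mathbb E\langle\hat\mu_j,\ln\mu_u\rangle=\mathbb E\langle\hat\mu_j,\ln\mu_{v_j}\rangle.$$
Subtract $\mathbb E\langle\mu_u,\ln\mu_{v_j}\rangle$ from both sides. The normalizing constant of $\mu_{v_j}$ cancels, and we obtain
$$\mathbb E\,\mathrm{KL}(\mu_u\|\mu_{v_j})=\mathbb E\langle\hat\mu_j-\mu_u,\,v_j\rangle\le\mathbb E\max_{v\in U}\langle\hat\mu_j-\mu_u,\,v\rangle\le2b_j.\tag{8}$$
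The last step is symmetrization, conditionally on $u$.

For $j=0$, we use $\|u-v_0\|_\infty\le2b_1$. This gives $\mathbb E\,\mathrm{KL}(\mu_u\|\mu_{v_0})=\frac12\mathbb EJ(u,v_0)\le2b_1$.

By (8) and exchangeability, $\mathbb EJ(u,v_k)\le4b_k$. Markov's inequality then gives $\Pr(v_k\ne u)\le1/2$. By Fano's inequality,
$$\ln|\mathcal N|\le2I(u;X^k)+2\ln2.$$
The conditional law of $X_{j+1}$ given $X^j$ is $\mathbb E[\mu_{v_j}\mid X^j]$. The chain rule and convexity of KL therefore give
$$I(u;X^k)=\sum_{j=0}^{k-1}I(u;X_{j+1}\mid X^j)\le\sum_{j=0}^{k-1}\mathbb E\,\mathrm{KL}(\mu_u\|\mu_{v_j})\le4\sum_{j=1}^kb_j\le8(\sqrt{Vk}+ak).\qquad∎$$

**Lemma 8.** *Let $U\subset(-\infty,0]^m$ be finite with profile $(V,a)$. Suppose that $\sum_ie^{u_i}\le M$ for all $u\in U$. Then*
$$\mathbb E\max_{u\in U}\sum_i\xi_ie^{u_i}\le C\,\Phi,\qquad\Phi=\sqrt{VM}+aM.$$

*Proof.* Fix $m$, and let $C_m$ be the least constant that works for all $U,V,a,M$. The left side is at most $\min(M,m)\le\sqrt{mM}$, so $C_m$ is finite. We show that it is bounded independently of $m$.

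If $a\ge2^{-12}$, the left side is at most $M\le2^{12}\Phi$. Otherwise, apply Lemma 7 with $k=\lceil2^{24}V\rceil$. This gives $\ln|\mathcal N|\le CV$ and a partition of $U$ into nonempty sets $U_v$, $v\in\mathcal N$, with $J(u,v)\le2^{-8}$ on $U_v$. By Pinsker's inequality, $\|\mu_u-\mu_v\|_1\le1/16$ on $U_v$.

Fix $v$ and put $w=M\mu_v$. For $u\in U_v$, write $x_i=e^{u_i}$. Since $x\le M\mu_u$ coordinatewise,
$$\sum_i[x_i-w_i]_+\le M/32.\tag{9}$$
Split each coordinate as
$$x_i=\psi_i(u_i)+e^{u_i'},\qquad\psi_i(u_i)=\frac{32w_ix_i}{x_i+32w_i},\qquad e^{u_i'}=\frac{x_i^2}{x_i+32w_i}.$$

*The first part.* On $(-\infty,0]$ we have $0\le\psi_i'\le\psi_i\le\alpha_i:=\min(1,32w_i)$, and $\sum_i\alpha_i\le32M$. Let $\chi_i$ be independent Bernoulli variables with means $\alpha_i$, and put $|\chi|=\sum_i\chi_i$. By (T1), Jensen's inequality and the profile,
$$\mathbb E\max_{U_v}\sum_i\xi_i\psi_i(u_i)\le\mathbb E\max_{U_v}\sum_i\xi_i\chi_iu_i\le\mathbb E\big[\sqrt{V|\chi|}+a|\chi|\big]\le32\Phi.$$

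*The second part.* The map $u_i\mapsto u_i'=2u_i-\ln(e^{u_i}+32w_i)$ is 2-Lipschitz, and $u_i'\le u_i\le0$. By (T1), the set $\{u':u\in U_v\}$ has profile $(4V,2a)$.

If $x_i\le w_i$, then $e^{u_i'}\le x_i/33$. If $x_i>w_i$, then $\psi_i(u_i)\ge\frac{32}{33}w_i$, so $e^{u_i'}\le x_i-w_i+w_i/33$. In both cases,
$$e^{u_i'}\le[x_i-w_i]_++x_i/32.$$
Together with (9), this gives $\sum_ie^{u_i'}\le M/16$. By the definition of $C_m$,
$$\mathbb E\max_{U_v}\sum_i\xi_ie^{u_i'}\le C_m\Big(\sqrt{4VM/16}+2aM/16\Big)\le\tfrac12C_m\Phi.$$

*Combining the sets.* Let $Y_v=\max_{U_v}\sum_i\xi_ie^{u_i}$. We have shown that $\mathbb EY_v\le(32+C_m/2)\Phi$. Each $Y_v$ is convex and $\sqrt M$-Lipschitz in $\xi$, because $\sum_ie^{2u_i}\le M$. By (T3) and a union bound,
$$\mathbb E\max_vY_v\le\max_v\mathbb EY_v+C\sqrt{M(1+\ln|\mathcal N|)}\le(C+C_m/2)\Phi.$$
Hence $C_m\le\max(2^{12},\,C+C_m/2)$. Since $C_m$ is finite, it is at most $\max(2^{12},2C)$. ∎

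### A.3 Proof of Theorem 3

**Rademacher complexity.** Assume first that $\|x\|_{p'}\le B$. We apply the argument of Golowich et al. (2018) to group norms.

Let $\mathcal F_j$ be the scalar networks of depth $j$ with all layer norms at most 1. By homogeneity, $\mathcal F=\beta\mathcal F_n$. Put $G=H^{[1/p'-1/q]_+}$.

For $j\ge2$, a member of $\mathcal F_j$ has the form $\sum_lw_l\|W^{(l)}\|_p[f_l]_+$. Here $f_l\in\mathcal F_{j-1}$, $\|w\|_p\le1$, and the $W^{(l)}$ are the rows of $W_{j-1}$. Hölder's inequality gives $\sum_l|w_l|\|W^{(l)}\|_p\le G$.

Fix $x_1,\dots,x_k$ and let $Y_j=G^{1-j}\sup_{f\in\mathcal F_j}\sum_i\xi_if(x_i)$. From $e^{|z|}\le e^z+e^{-z}$ and (T1), we get $\mathbb Ee^{\theta Y_j}\le2\,\mathbb Ee^{\theta Y_{j-1}}$ for $\theta>0$. Also $Y_1=\|\sum_i\xi_ix_i\|_{p'}$, so bounded differences give
$$\mathbb Ee^{\theta Y_1}\le e^{\theta\mathbb EY_1+\theta^2kB^2/2}.$$
Optimizing over $\theta$ yields $\mathbb EY_n\le\mathbb EY_1+B\sqrt{2nk}$.

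Next, $\mathbb EY_1\le c_pBk^{1-1/\tau}$. For $p=1$, this is the maximal inequality for $2D$ sub-Gaussian variables. For $1<p\le2$, it follows from the inequalities of Khintchine and Minkowski. For $p>2$, it follows from
$$\mathbb EY_1^{p'}\le\sum_l\Big(\sum_ix_{il}^2\Big)^{p'/2}\le kB^{p'}.$$
Finally, (T1) gives $\mathfrak R_k(\mathcal P)\le\bar\rho/\sqrt k+\mathfrak R_k(\mathcal F)$. Altogether, $\mathfrak r_k\le3\kappa(B)k^{-1/\tau}$.

**Bounded inputs.** Write $\kappa=\kappa(B)$, and put
$$N=(6\kappa/c)^\tau+4t/c^2,\qquad s=\lceil m\hat R+N\rceil,$$
where $c\le1$ is the constant of Theorem 2. Then $\varepsilon_s\le c$, and Theorem 2(a) gives
$$m|R-\hat R|\le C\big(\kappa s^{1-1/\tau}+\sqrt{st}\big)\le C\Big(\kappa(m\hat R)^{1-1/\tau}+\sqrt{m\hat Rt}+N\Big).$$
The last step uses $s\le m\hat R+2N$, $\kappa\le N^{1/\tau}$ and $t\le N$. This is the stated bound with $\kappa(B)$ in place of $\kappa$.

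**Arbitrary inputs.** For $j\ge1$, define $B_j$ by $\gamma\Lambda B_j(c_p+\sqrt n)=2^j$. Apply the bounded case, with failure probability $\delta2^{-j-1}$, to the law of $(x\,\mathbb I[\|x\|_{p'}\le B_j],\,y)$.

Let $\hat B=\max_i\|x_i\|_{p'}$ and $\kappa=\kappa(\hat B)$, and use the least $j$ with $B_j\ge\hat B$. Then $2^j\le2\kappa$ and $\kappa(B_j)\le3\kappa$.

The truncation leaves $\hat R$ unchanged, and it changes $R$ by at most $2\Pr(\|x\|_{p'}>\hat B)$. With probability at least $1-\delta/2$, this is at most $2\ln(2/\delta)/m$. The parameter $t$ increases by at most $2\kappa$. The resulting terms are absorbed, since $\kappa\ge1$ and $\sqrt{m\hat R}\le1+(m\hat R)^{1-1/\tau}$. ∎

### A.4 Proof of Theorem 5

**A family of networks.** Let $\|\bar w\|_p\le1$. For $n\ge2$, the class $\mathcal F$ contains $x\mapsto\Lambda[\langle\bar w,x\rangle]_+$. If $1/p'\le1/q$, one unit per layer suffices. Otherwise, give $W_1$ the rows $H^{-1/q}\bar w$, give the middle layers the entries $H^{-1/p-1/q}$, and give $W_n$ the entries $\beta H^{-1/p}$. For $n=1$, the class contains $x\mapsto\Lambda\langle\bar w,x\rangle$.

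For any $N$, there are vectors $g_1,\dots,g_N$ in the unit $\ell_{p'}$ ball such that every $v\in\mathbb R^N$ has a $w$ with $\langle w,g_j\rangle=v_j$ and $\|w\|_p\le\|v\|_\tau$. For $p\ge2$, take basis vectors. For $p<2$, index the coordinates by $\omega\in\{\pm1\}^N$ and take
$$(g_j)_\omega=2^{-N/p'}\omega_j,\qquad w_\omega=2^{-N/p}\langle v,\omega\rangle.$$

Put $x_0=(B,0,0)$ and $x_j=\frac B2(0,1,g_j)$, and use $\bar w=(\frac13,\frac{2\Theta}K,\frac{2w}K)$. This produces $f\in\mathcal F$ with
$$\gamma f(x_0)=K/3,\qquad\gamma f(x_j)=\Theta+v_j,\tag{10}$$
whenever $0\le\Theta\le K/6$, $\|v\|_\tau\le K/6$ and all $\Theta+v_j\ge0$. Note that $e^{-K/3}\le m^{-14}$.

In parts (a) and (b) we take $y\equiv1$ and $\rho\equiv0$, so the loss is $2\sigma(f(x))$.

**Part (a).** Let $N=\lfloor rm\rfloor$. Give mass $r/N$ to each of $x_1,\dots,x_N$, and the rest to $x_0$. Use (10) with $\Theta=0$ and $v_j\in\{0,\theta\}$, where $\theta=K/(6N^{1/\tau})\le1$. All these networks have $R\le r+2e^{-K/3}\le3r$.

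Let $N_j$ be the number of times $x_j$ is sampled, and choose $v_j=\theta$ exactly when $N_j>\mathbb EN_j$. The gap $R-\hat R$ of this network equals that of the fixed network with $v=0$, which has mean zero, plus
$$\frac{\tanh(\theta/2)}m\sum_j[N_j-\mathbb EN_j]_+.$$
Each $N_j$ is binomial, with variance in $[1/2,2]$ and fourth central moment at most 14. Hölder's inequality gives $\mathbb E[N_j-\mathbb EN_j]_+\ge c$. So the expected gap is at least $cN\theta/m\ge cKr^{1-1/\tau}m^{-1/\tau}$.

**Part (b).** Let
$$\Theta=7\lambda,\qquad k=\lfloor(K/(42\lambda))^2\rfloor\ge1,\qquad N=\lceil8ke^\lambda\rceil.$$
Give mass $\lambda/(2m)$ to each of $x_1,\dots,x_N$, and the rest to $x_0$. The total mass of $x_1,\dots,x_N$ is $\zeta\le9e^\lambda k\lambda/(2m)\le1$.

Each of these points is unsampled with probability at least $e^{-\lambda}$, and these events are negatively correlated. So the number of unsampled points has mean at least $8k$ and variance at most its mean. By Chebyshev's inequality, it is at least $k$ with probability at least $5/6$. By Markov's inequality, the empirical mass of $x_1,\dots,x_N$ is at most $3\zeta$ with probability at least $2/3$.

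When both events occur, use (10) with $v_j=-\Theta$ on $k$ unsampled points and $v_j=0$ elsewhere. Then
$$R\ge\frac{k\lambda}{2m}\ge\frac{cK^2}{\lambda m},\qquad\hat R\le6\zeta e^{-7\lambda}+2m^{-14}\le54e^{-6\lambda}R+2m^{-14}\le e^{-\lambda}R.$$
The last step uses $54e^{-5}<1/2$ and $e^{-\lambda}R\ge1/(2m^2)$.

**Part (c).** Let $N=\lfloor(K/6)^2\rfloor$ and $\Delta=\frac1{10}\sqrt{Nd/m}$, so that $1/(10m)\le\Delta\le d/2$. Let $x$ be uniform on $x_1,\dots,x_N$. Set $\eta(x_j)=1-d+\omega_j\Delta$, where $\omega$ is uniform on $\{\pm1\}^N$. By (4), every pair has
$$R=2d+\frac2N\sum_j\Big(-\omega_j\Delta\,\pi_+(x_j)+(\eta(x_j)-d)\,\pi_-(x_j)\Big),$$
and $0\le\eta(x_j)-d\le1$.

Use (10) with $\Theta=K/6$ and $v=\omega$, and take $\gamma\rho\equiv\Theta$. Then $\pi_+(x_j)=(1+e^{-\omega_j})^{-1}$ and $\pi_-(x_j)\le e^{1-K/3}$. Therefore
$$\mathbb E_\omega R^*\le2d-\Delta\tanh(1/2)+2e^{1-K/3}\le2d-0.4\Delta.$$

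Now consider any algorithm. Fix all signs except $\omega_j$. The KL divergence from the law of the sample under $\omega_j=1$ to its law under $\omega_j=-1$ is at most
$$\frac mN\cdot\frac{4\Delta^2}{(d+\Delta)(1-d-\Delta)}\le\frac{8m\Delta^2}{Nd}=0.08.$$
By Pinsker's inequality, the total variation distance is at most $0.2$. So the algorithm's output satisfies $\mathbb E[\omega_j\pi_+(x_j)]\le0.1$, and its average risk is at least $2d-0.2\Delta$.

For some $\omega$, its expected excess risk is therefore at least $0.2\Delta\ge cK\sqrt{d/m}$. ∎
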